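# Sampling-based low-rank tensor arithmetic and the degree of its quantum speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-inspired algorithms simulate low-rank matrix arithmetic at a cost independent of the dimension, and the quantum speedup that remains for the basic tasks is quartic. These algorithms treat the index of a vector as indivisible. A quantum computer can also apply a low-rank matrix to *part* of an index, which turns matrix arithmetic into tensor arithmetic. We ask how much this helps.

We show that length-square sampling compresses any circuit that uses tensors of order $k$ at total cost $T$ to local dimension $\mathcal O(T^2)$. Sampling from the output of the circuit takes $\mathcal O(T^{2k})$ classical queries, which is optimal up to a logarithm for every $k\ge3$. Estimating its acceptance probability takes only $\widetilde{\mathcal O}(T^{k+2})$ queries, and this exponent is optimal for every $k\ge8$. The quartic gap for matrices is thus the point where two different laws, $2k$ and $k+2$, meet.

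## 1 Introduction

**Motivation.** Following Tang [Tan19], Chia, Gilyén, Li, Lin, Tang and Wang [CGL+19] dequantized sums, products and singular value transformations of matrices with small Frobenius norm. One operation of quantum matrix arithmetic is missing from this list: the map $A\mapsto A\otimes I$. It is free on a quantum computer, but it multiplies the Frobenius norm by the square root of a dimension. It appears whenever an algorithm contracts one leg of a data tensor, runs a swap test on a subsystem, or evolves under a Hamiltonian $A_{12}+B_{23}+C_{13}$.

The two obvious extensions of row and column sampling fail here. Sampling each leg separately erases the state $n^{-1/2}\sum_x|x,x\rangle$. Sampling whole index tuples turns a product state into a highly entangled one. It is therefore unclear whether the speedup stays polynomial and, if it does, what its degree is.

**Main results.** We consider circuits that apply Frobenius-normalized tensors to arbitrary subsets of their index registers. Between these gates they may read and permute the registers freely (Definition 2.2). The cost $T$ corresponds to the number of uses of a block-encoding.

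**Main theorem** (informal; see Theorems 3.1 to 3.3). *Consider circuits of cost $T$ with constantly many index registers and input tensors of constant order $k$. With sample and query access to the inputs, and at constant error:*

1. *Sampling the output takes $\mathcal O(T^{2k})$ classical queries. For every $k\ge3$, $\Omega(T^{2k}/\log T)$ are necessary.*
2. *Estimating the acceptance probability takes $\widetilde{\mathcal O}(T^{k+2})$ classical queries. For every $k\ge8$, the exponent cannot be lowered.*

Tensors of fixed order therefore give no exponential query speedup, but they give polynomial speedups of arbitrarily large degree. From order three on, sampling is strictly harder than estimation. We do not determine the estimation exponent for $3\le k\le7$; for $4\le k\le 7$ we place it in $[k+1,k+2]$.

The underlying compression theorem also has consequences for running time:

- Few-body Hamiltonians with low-rank terms can be simulated classically in dimension-independent polynomial time (Section 4.1).
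- With any number of registers, classical sampling can replace the quantum algorithm's QRAM (Section 4.2).

**Techniques.** We sample *clusters* of indices of every size up to $k$. Each index tuple is cut into blocks wherever its pointwise mutual information is low, and each block is represented by one cluster. The resulting random embedding nearly commutes with every gate.

For estimation, we replace the compressed tensors by fresh sparse samples at each time step. The noise grows by different factors when it is propagated forwards and backwards. The variance is governed by their geometric mean, which saves a square root.

The estimation lower bound hides a chain of matrices in the correlations between pairs of tensors. Too few queries yield only a very noisy copy of each matrix and a few of its rows and columns. This does not correlate the two ends of the chain.

**Prior work.** The matrix framework is due to [CGL+19] and, independently, [JLS19], building on [FKV04]. Bakshi and Tang [BT24] obtained a quartic dependence on the Frobenius norm. Chakrabarti, Herman, Kim and Ozgul [CHKO26] proved this optimal for sampling tasks. Our sampling lower bound is a direct adaptation of their argument and of the Fourier sampling bound in [AA18]. The main contributions here are the two upper bounds and the estimation lower bound.

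The authors of [CGL+19] suggested combining their methods with sampled tensor decompositions such as [DM07]. Those decompositions approximate a single tensor, whereas we must preserve its contractions throughout a circuit.

We borrow several tools. Zeroing unusually large entries comes from [BDD+24], and the logarithm-free bound on its error from [MWW26]. Entrywise sparsification was used for dequantization in [BT24], and randomized time steps appear in [Cam19]. The square-root saving is analogous to the one for Forrelation [AA18, BGGS21], and our Gaussian encoding is modeled on [AA18]. The moment argument in Section 6.1 follows [JOR04].

**Open questions.**

- Is the estimation exponent $k+2$ also for $3\le k\le7$?
- Our compression loses a factor $r^k$ for $r$ registers. Is some such loss necessary?

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 gives applications. Sections 5 and 6 prove the upper bounds. Section 7 proves the lower bounds, with the Gaussian estimates deferred to Appendix A.

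## 2 Preliminaries

We write $f\lesssim g$ for $f=\mathcal O(g)$. Constants may depend on the order $k\geq2$ and on the number $\tau$ of inputs. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $T/\epsilon$, where $T\ge1$ and $\epsilon\le1/2$. The restriction of a tuple $x$ to a set of positions $S$ is $x_S$.

### 2.1 Sample and query access oracles

An *input* is a matrix $A\in\mathbb C^{n^b\times n^a}$ with $\|A\|_F=1$, $b\ge1$ and $0\le a\le b$. We view it as a tensor with entries $A(y,x)$, where $y\in[n]^b$ and $x\in[n]^a$. Its *order* is $b+\max(a,1)$. Inputs of order two are thus ordinary matrices and vectors.

**Definition 2.1** (Sample and query access to a tensor). With $\mathrm{SQ}(A)$, one query does any of the following:

1. read an entry;
2. sample $(y,x)$ with probability $|A(y,x)|^2$;
3. read the norm of a slice, obtained by fixing some of the legs.

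For matrices, this follows from $\mathrm{SQ}(A)$ and $\mathrm{SQ}(A^\dagger)$ as defined in [CGL+19]. In general, at most $2^k$ of the usual tree data structures support it.

### 2.2 Tensor circuits

**Definition 2.2** (Tensor circuit). A circuit has workspace qubits and $r$ index registers with basis $[n]\cup\{\bot\}$, where $\bot$ means blank. It starts in the state $|0\rangle$, in which all registers are blank and the workspace is zero. It uses two kinds of gates.

1. *Tensor gates.* Given an input $A$ and disjoint lists $I,I'$ of $a$ and $b$ registers, put
$$\mathbf A=\sum_{y,x}A(y,x)\,|\bot\rangle\langle x|_I\otimes|y\rangle\langle\bot|_{I'} .$$
The gate $e^{-it(\mathbf A+\mathbf A^\dagger)}$, possibly controlled by the workspace, costs $|t|$.
2. *Free gates.* These are register swaps controlled by the workspace, and input-independent gates $\sum_x|x\rangle\langle x|\otimes U_x$, where $x$ is the content of all registers and $U_x$ acts on the workspace.

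The output is a standard-basis measurement of the final state. The circuit accepts if the first workspace qubit is $1$.

Up to a phase, the tensor gate with $t=1$ block-encodes the singular value transform $\sin^{(\mathrm{SV})}(A)$. By [GSLW19], this gate and a block-encoding of $A/2$ simulate each other with logarithmic overhead. The model therefore includes singular value transformation, linear combinations, swap tests and amplitude estimation. Some restriction on free gates is necessary: with free Fourier transforms on an index register, Forrelation rules out dimension-independent simulation even for vectors [AA18].

## 3 Main results and technical tools

### 3.1 Main results

Throughout, we have SQ access to $\tau$ inputs of order at most $k$.

**Theorem 3.1** (Compression). *For a suitable $N=\Theta(r^kT^2/\epsilon^2)$, an expected $\mathcal O(N)$ samples define an alphabet $\Sigma$ of expected size $\mathcal O(N)$, a map $\Sigma\to[n]$, and a tensor $\tilde A$ over $\Sigma$ for each input $A$. Each entry of $\tilde A$ is computable with $\mathcal O(1)$ queries.*

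*Take any circuit of cost at most $T$. Replace each $A$ by $\tilde A$, and let the free gates and the final measurement read letters through the map. Then:*

1. *the output distribution, averaged over the samples, changes by at most $\epsilon$ in total variation;*
2. *the acceptance probability changes by at most $\epsilon$ in root mean square.*

The proof is in Section 5. In the next two theorems $r$ is constant, and the lower bounds use $r=\mathcal O(k)$.

**Theorem 3.2** (Sampling). *The output of a circuit of cost $T$ can be sampled to total variation distance $\epsilon$ with $\mathcal O((T/\epsilon)^{2k})$ queries. For $k\ge3$ and $\epsilon=1/4$, some circuits require $\Omega(T^{2k}/\log T)$ queries.*

**Theorem 3.3** (Estimation). *The acceptance probability of a circuit of cost $T$ can be estimated to within $\epsilon$, with probability $9/10$, using $\widetilde{\mathcal O}((T/\epsilon)^{k+2})$ queries. For $\epsilon=1/10$:*

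1. *if $k\ge4$, some circuits require $\widetilde\Omega(T^{k+1})$ queries;*
2. *if $k\ge8$, then for every $\delta>0$ there is a constant $\tau$ for which some circuits require $\Omega(T^{k+2-\delta})$ queries.*

### 3.2 Technical tools

Besides standard concentration inequalities, we use three known facts.

**Lemma 3.4** (Mecke formula [LP17]). *Let $\mathcal P$ be a Poisson process on a finite set with intensities $\lambda(z)$. Summing over $j$-tuples of distinct points of $\mathcal P$,*
$$\mathbb E\sum_{s_1,\dots,s_j}f(s_1,\dots,s_j,\mathcal P\setminus\{s_1,\dots,s_j\})=\sum_{z_1,\dots,z_j}\lambda(z_1)\cdots\lambda(z_j)\,\mathbb Ef(z_1,\dots,z_j,\mathcal P).$$

**Lemma 3.5** (Triangular truncation). *Taking the lower triangular part of an $s\times s$ matrix increases its norm by a factor $\mathcal O(\log 2s)$.*

Indeed, the triangle splits dyadically into $\mathcal O(\log 2s)$ direct sums of submatrices.

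**Lemma 3.6** ([RV08]). *Let $\mathsf H_D$ be the normalized $D\times D$ Walsh–Hadamard matrix and $Z$ a diagonal matrix of independent random signs. The largest norm of an $s\times s$ submatrix of $\mathsf H_DZ\mathsf H_D$ has expectation $\mathcal O(\sqrt{s/D}\log^2D)$.*

This is the Rademacher estimate of [RV08], applied to the Hadamard rows and to principal submatrices of size $2s$.

## 4 Applying the framework

### 4.1 Few-body Hamiltonian simulation

**Problem 4.1.** Let $r$ be constant and $H=\sum_\ell\alpha_\ell A^{(\ell)}$, where the $\alpha_\ell$ are real and each Hermitian input $A^{(\ell)}$ acts on some of $r$ registers. Given an input vector $v$ on these registers, sample from $e^{-iHt}v$ to total variation distance $\epsilon$.

**Corollary 4.2.** *With $F=\sum_\ell|\alpha_\ell|$, Problem 4.1 can be solved in classical time $((1+F|t|)/\epsilon)^{\mathcal O(r)}$.*

*Proof.* A tensor gate of cost $\pi/2$ prepares $v$. On the states $(|x,\bot\rangle+|\bot,x\rangle)/\sqrt2$, the operator $\mathbf A+\mathbf A^\dagger$ acts as $A$. Free gates produce these states: apply a controlled swap and erase the control by reading which registers are blank. A product formula now gives a circuit of cost $F|t|+\pi/2$ with polynomially many gates. Compress it by Theorem 3.1 and compute its state vector. ∎

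### 4.2 Removing the QRAM

**Corollary 4.3.** *Let $r$ be arbitrary. Suppose a tensor circuit has at most $G$ gates, and each free gate has a quantum circuit of size at most $G$. After classical preprocessing with SQ access, a quantum computer with no access to the inputs can sample the output to within $\epsilon$. The total time is $\mathrm{poly}(G,r,T,1/\epsilon,\log n)$.*

*Proof.* Each compressed tensor gate is an explicit unitary of dimension $\mathcal O(N^k)$, so it can be synthesized directly. The free gates need only the table of the map $\Sigma\to[n]$. ∎

## 5 Compressing tensors by sampling clusters

### 5.1 Blocks and lifts

For $x\in[n]^j$ with $j\geq1$, let $\nu(x)$ be the sum, over all inputs and all ordered lists of $j$ distinct legs, of the squared norm of the slice that fixes those legs to $x$. The function $\nu$ is symmetric, vanishes for $j>k$, and has total mass $\mathcal O(1)$. Each value takes $\mathcal O(1)$ queries. For nonempty $z$,
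$$\textstyle\sum_y\nu(y,z)\lesssim\nu(z).\tag{1}$$

Fix a power of two $N$ and a tuple $x$.

- Disjoint nonempty sets of positions $S,S'$ are *linked* if $\nu(x_{S\cup S'})>N\nu(x_S)\nu(x_{S'})$.
- A cut of a set of positions into two nonempty sides is *loose* if no subset of one side is linked to a subset of the other.
- A set of positions is *bound* if it has no loose cut.

A loose cut never splits a bound set, so the union of two intersecting bound sets is bound. The maximal bound sets therefore partition the positions. We call them the *blocks* of $x$. Put
$$w(x)=\prod_{\text{blocks }S}N\nu(x_S),\qquad\omega(x)=\nu(x)/w(x).$$
By (1), $\nu(x)>0$ implies $w(x)>0$. Terms with $w=0$ in a denominator are omitted throughout.

Let $\chi(x,z)=1$ if no block of the concatenation $(x,z)$ meets both $x$ and $z$, and $\chi(x,z)=0$ otherwise. If $\chi(x,z)=1$, the blocks of $(x,z)$ are those of $x$ together with those of $z$, so $w(x,z)=w(x)w(z)$.

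**Lemma 5.1.**

1. *If the cut between $x$ and $z$ is loose, then $\omega(x,z)\le N\omega(x)\omega(z)$.*
2. *For every nonempty $x$, $\omega(x)\le1/N$.*
3. *For every $z$ of length at most $r$, $\sum_x\nu(x)(1-\chi(x,z))\lesssim r^k/N$.*

*Proof.* For a loose cut, $w$ factorizes and $\nu(x,z)\le N\nu(x)\nu(z)$, which gives part 1. Part 2 is an equality for bound tuples, and otherwise follows from part 1 by induction.

If $\chi(x,z)=0$, some $x_S$ is linked to some $z_{S'}$ with $|S'|<k$. There are $\mathcal O(r^k)$ choices of $(S,S')$. For each of them, (1) bounds the $\nu$-mass of the offending $x$ by a constant times
$$\sum_{x_S}\frac{\nu(x_S,z_{S'})}{N\nu(z_{S'})}\lesssim\frac1N.\qquad∎$$

**Procedure 1: Cluster sampling.**

1. For each input and each ordered list of $j\geq 1$ distinct legs, draw $\mathrm{Poisson}(N/j!)$ samples and restrict them to those legs. Call each result a *cluster*.
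2. For each cluster $z\in[n]^j$, add $j$ new letters to $\Sigma$ and map them to $z_1,\dots,z_j$.

The clusters form a Poisson process with intensity $N\nu(z)/j!$. A *lift* of $x$ is a word over $\Sigma$ that maps to $x$, in which each block carries the letters of one cluster, once each, and different blocks carry different clusters. Let $\hat w(x)$ be the number of lifts. Lemma 3.4 and the symmetry of $\nu$ give $\mathbb E\hat w(x)=w(x)$.

**Lemma 5.2.** *Let $h$ be a function on $[n]^a$, $a\le k$, supported where $w>0$. Then $\sum_xh(x)\hat w(x)/w(x)$ has mean $\sum_xh(x)$ and variance at most a constant times*
$$\sum_{S\ne\emptyset}\sum_{x_S}\frac1{w(x_S)}\Big(\sum_{x_{S^c}}|h(x)|\Big)^2.$$

*Proof.* Expand the second moment over pairs of lifts. By Lemma 3.4, pairs with no common cluster contribute the squared modulus of the mean. Any other pair identifies a union of blocks $S$ of $x$ with a union of blocks of $x'$. For each of the $\mathcal O(1)$ identifications, the expected number of such pairs is $w(x)w(x')/w(x_S)$. Sum over $x,x'$ and apply the AM–GM inequality. ∎

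### 5.2 The compressed tensors

If $a\ge1$, obtain $A'$ from $A$ by zeroing the entries with $|A(y,x)|^2>N\nu(y)\nu(x)$. If $a=0$, let $A'=A$. Every zeroed entry has modulus at most
$$N^{-1/2}\,\frac{|A(y,x)|}{\sqrt{\nu(y)}}\,\frac{|A(y,x)|}{\sqrt{\nu(x)}}.$$
Since $\nu$ dominates the squared row and column norms, Cauchy–Schwarz gives $\|A-A'\|\le N^{-1/2}$.

When $\mathbf t$ lifts $y$, $\mathbf s$ lifts $x$, and the two share no cluster, define
$$\tilde A(\mathbf t,\mathbf s)=\frac{A'(y,x)}{\sqrt{w(y)w(x)}}.$$
All other entries are zero. For the analysis, define
$$J|x\rangle=w(x)^{-1/2}\sum_{\mathbf s\text{ lifts }x}|\mathbf s\rangle,$$
where $x$ is the content of all non-blank registers. Blanks and the workspace are unchanged. We have $\mathbb E\|Jv\|^2\le\|v\|^2$ for every fixed $v$.

**Lemma 5.3.** *For every fixed $v$, $\ \mathbb E\|\tilde{\mathbf A}Jv-J\mathbf Av\|^2\lesssim r^k\|v\|^2/N$. The same holds for $\mathbf A^\dagger$.*

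*Proof.* The construction is symmetric in rows and columns, so we treat $\mathbf A$ and allow either $x$ or $y$ to be empty. We may replace $A$ by $A'$. By orthogonality, we may also fix the workspace state and the set of blank registers.

Write $v(x,z)$ for the amplitudes, where $z$ is the content of the untouched registers. Let $v_z=v(\cdot,z)$ and $g(y,z)=\sum_xA'(y,x)v(x,z)$.

Suppose $\mathbf s$ lifts $x$ and $(\mathbf s,\mathbf u)$ lifts $(x,z)$. Since $\mathbf s$ consists of whole clusters, $\chi(x,z)=1$ and $\mathbf u$ lifts $z$. Hence $\tilde{\mathbf A}Jv$ is supported on pairs $(\mathbf t,\mathbf u)$ of lifts of some $y$ and $z$. Its amplitude there is $F_{y,z}/\sqrt{w(y)w(z)}$, where
$$F_{y,z}=\sum_xA'(y,x)\,v(x,z)\,\chi(x,z)\,\frac{\hat w(x)}{w(x)}$$
is evaluated without the clusters of $\mathbf t$ and $\mathbf u$. By Lemma 3.4, when we sum over $(\mathbf t,\mathbf u)$ we may evaluate $F_{y,z}$ on an independent copy of the process.

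Lemma 5.2, Lemma 5.1(2) and Cauchy–Schwarz give
$$\operatorname{Var}F_{y,z}\lesssim\sum_{S\ne\emptyset}\sum_{x_S}\frac{\sum_{x_{S^c}}|A'(y,x)|^2}{N\nu(x_S)}\sum_{x_{S^c}}|v(x,z)|^2.\tag{2}$$
Summed over $y$, this is $\mathcal O(\|v_z\|^2/N)$. The bias satisfies
$$\sum_y|\mathbb EF_{y,z}-g(y,z)|^2\le\|v_z\|^2\sum_x\nu(x)(1-\chi(x,z)).$$
Lemma 5.1(3) therefore yields
$$\textstyle\sum_y\mathbb E|F_{y,z}-g(y,z)|^2\lesssim r^k\|v_z\|^2/N.\tag{3}$$
For a single nonempty $y$, the zeroing rule and (1) bound the fraction in (2) by $\mathcal O(\nu(y))$. Thus
$$|g(y,z)|^2+\mathbb E|F_{y,z}|^2\lesssim\nu(y)\|v_z\|^2.\tag{4}$$

We now split the expected squared error among three kinds of words.

- *Disjoint lifts with $\chi(y,z)=1$.* These are exactly the lifts of $(y,z)$. Their contribution is bounded by (3), summed over $z$.
- *Lifts of $(y,z)$, or disjoint lifts of $y$ and $z$, with $\chi(y,z)=0$.* By (4), they contribute $\mathcal O\big(\sum_{y,z}(1-\chi(y,z))\nu(y)\|v_z\|^2\big)$. Apply Lemma 5.1(3).
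- *Lifts of $y$ and $z$ that share clusters.* Some $y_S$ is identified with part of $z$, in one of $\mathcal O(r^k)$ ways. The expected number of such pairs is $w(y)w(z)/w(y_S)$. For fixed $z$ and a fixed identification, (4) and (1) bound the sum over $y$ by $\mathcal O(\omega(y_S)\|v_z\|^2)=\mathcal O(\|v_z\|^2/N)$.

Each kind contributes $\mathcal O(r^k\|v\|^2/N)$. ∎

### 5.3 Proofs of Theorem 3.1 and the upper bound in Theorem 3.2

Let $v$ and $\tilde v$ be the final states of the original and compressed circuits. The map $J$ fixes $|0\rangle$ and intertwines the free gates exactly. For a tensor gate with Hamiltonian $H$,
$$e^{-it\tilde H}J-Je^{-itH}=-i\int_0^te^{-i(t-s)\tilde H}(\tilde HJ-JH)e^{-isH}\,ds.$$
The states of the original circuit do not depend on the samples, and the compressed gates are unitary. Lemma 5.3 and Minkowski's inequality give
$$\Delta:=\big(\mathbb E\|\tilde v-Jv\|^2\big)^{1/2}\lesssim T\sqrt{r^k/N}.$$

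For each outcome, the expected squared mass that $Jv$ assigns to it is at most its true probability. Summing positive parts, the total variation distance is at most $\mathbb E\big[\|\tilde v-Jv\|(1+\|Jv\|)\big]\le2\Delta$.

For the second claim, run the circuit, flip the sign of the accepting states, and run the inverse. This *doubled circuit* costs at most $2T$. Its amplitude from $|0\rangle$ to $|0\rangle$ is $1-2p$, where $p$ is the acceptance probability. Apply the bound on $\Delta$ to the doubled circuit and use $\langle0|J=\langle0|$. This proves Theorem 3.1.

Except with probability $e^{-\Omega(N)}$ we have $|\Sigma|=\mathcal O(N)$. Reading all compressed entries then takes $\mathcal O(N^k)$ queries, which proves the upper bound in Theorem 3.2. ∎

## 6 Estimating acceptance probabilities

### 6.1 Sparsifying the compressed tensors

We can query $\tilde A$, but the oracle does not let us sample from it. The following lemma is a substitute.

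**Lemma 6.1.** *With probability $0.99$ over the clusters, each $\tilde A$ is a sum of $\mathrm{polylog}(N)$ matrices $B$ with the following property. After $\widetilde{\mathcal O}(N^{k/2})$ preprocessing queries, an expected number of at most $c$ queries produces a random matrix $\hat B$ such that*
$$\mathbb E\hat B=B,\qquad\mathbb E\hat B^\dagger\hat B\preceq fI,\qquad\mathbb E\hat B\hat B^\dagger\preceq gI,\qquad c\sqrt{fg}=\widetilde{\mathcal O}(N^{k/2}).$$
*Here $c,f,g$ are known numbers depending on $B$.*

*Proof.* By Markov's inequality, we may assume that $|\Sigma|=\mathcal O(N)$, that $\|\tilde A\|_F=\mathcal O(1)$, and that $\omega$ sums to $\mathcal O(1)$ over all lifts of length at most $k$.

*Classes.* Given a row tuple $y$, repeatedly take a loose cut, chosen by a fixed rule, and keep the larger side. This yields a chain $S_0\subset\dots\subset S_h=[b]$ in which $S_0$ is a block and each $R_i=S_i\setminus S_{i-1}$ has at most $k/2$ elements.

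Let $\lfloor\cdot\rfloor_2$ round down to a power of two. For a tuple $z$ of length $j\ge1$, put $m(z)=\lfloor\min(1/\omega(z),N^j)\rfloor_2$, which is at least $N$. Define
$$\ell_0=N,\qquad m_i=m(y_{R_i}),\qquad\ell_i=\big\lfloor\min\big(1/\omega(y_{S_i}),\,\ell_{i-1}m_i\big)\big\rfloor_2,\qquad M_i=\frac{\ell_{i-1}m_i}{\ell_i}.$$
Lemma 5.1(1) gives $1\le M_i\le N$. With $M=\max(1,M_1,\dots,M_h)$, we have
$$\ell_h\le N^b/M.\tag{5}$$
For the column tuple $x$, put $m_*=m(x)$, or $m_*=1$ if $a=0$. Each matrix $B$ collects the entries with one chain and one list of these numbers.

There are $\mathcal O(m)$ lifts of a given length with $m(z)=m$: either $m=N^j$, or each has $\omega>1/(2m)$. The same argument shows inductively that $\mathcal O(\ell_i)$ lifts on $S_i$ have the prescribed numbers up to level $i$. In preprocessing we list the eligible lifts on $S_0$, on each $R_i$, and on the columns. These are single clusters or have length at most $k/2$, so the listing takes $\mathcal O(N^{k/2})$ queries.

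*Slice norms.* We claim that with probability $1-o(1)$:

(∗) The rows of $B$ extending any one lift on $S_i$ have total squared norm $\widetilde{\mathcal O}(1/\ell_i)$, and each column has squared norm $\widetilde{\mathcal O}(1/m_*)$.

Fix a lift on $S=S_i$ using Lemma 3.4, and let $X$ be the corresponding squared norm divided by $\omega(y_S)$. Then $X$ is a sum of nonnegative terms indexed by tuples of further clusters. Prescribe the letters on some further blocks $S'$ of $y$ and $S''$ of $x$, and average over fresh clusters for the rest. The result is at most
$$\frac{\sum|A'(y,x)|^2}{w(y_{S\cup S'})\,w(x_{S''})\,\omega(y_S)}\lesssim\frac{\omega(y_{S\cup S'})}{\omega(y_S)}\le1,$$
where the sum runs over the unprescribed positions. When $S''\neq\emptyset$, the first inequality uses the zeroing rule and $N\omega(x_{S''})\le1$. For the second, add the sets $S'\cap R_j$ for $j>i$ in order. Each is attached across a loose cut, so by Lemma 5.1 it does not increase $\omega$.

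In the expansion of $X^{j+1}$, the first $j$ factors use at most $kj$ clusters. The last factor can reuse them in $\mathcal O((j+1)^k)$ ways. By Lemma 3.4 and the preceding bound, $\mathbb EX^{j+1}\lesssim(j+1)^k\,\mathbb EX^j$. Taking $j=\Theta(\log N)$ gives $X=\widetilde{\mathcal O}(1)$ except with probability $N^{-2k}$. The expected number of lifts is $\mathcal O(N^k)$, so a union bound proves the claim for rows.

For a column, normalize by $\omega(x)$. The corresponding averages are at most $1$ if $S'=\emptyset$, and $\mathcal O(N\omega(y_{S'}))=\mathcal O(1)$ otherwise, so the same argument applies. If $a=0$, the column bound is just $\|\tilde A\|_F=\mathcal O(1)$.

*The sampler.* All choices below are independent.

1. Keep each listed lift on $S_0$ with probability $1/\ell_0$.
2. For $i=1,\dots,h$, pair each survivor with each listed lift on $R_i$ with probability $M_i/m_i$. Keep the pair if it is a lift with the prescribed $\ell_i$.
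3. Pair each surviving row with each listed column with probability $p=\min(1,M/m_*)$. Output those entries of $B$, multiplied by $\ell_h/p$.

An eligible lift on $S_i$ survives with probability exactly $1/\ell_i$. Hence $\hat B$ is unbiased, each level has $\mathcal O(1)$ survivors on average, and we may take $c=\mathcal O(M)$.

For a unit vector $v$, the column bound in (∗) and $pm_*\ge1$ give
$$\mathbb E\|\hat Bv\|^2\le\ell_h\Big(\|Bv\|^2+\frac1p\sum_{\mathbf s}\|B(\cdot,\mathbf s)\|^2|v(\mathbf s)|^2\Big)=\widetilde{\mathcal O}(\ell_h).$$
For $v^\dagger\hat B$, expose the choices level by level. Level $i$ contributes variance at most
$$\ell_i\sum_{\mathbf t}\|v_{\mathbf t}\|^2\|B_{\mathbf t}\|_F^2=\widetilde{\mathcal O}(1),$$
where $\mathbf t$ ranges over lifts on $S_i$ and the subscript selects the rows extending $\mathbf t$. Step 3 contributes $\widetilde{\mathcal O}(1/p)$ in the same way. Thus $f=\widetilde{\mathcal O}(\ell_h)$ and $g=\widetilde{\mathcal O}(1/p)$. By (5),
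$$c^2fg=\widetilde{\mathcal O}\big(N^b\max(M,m_*)\big)=\widetilde{\mathcal O}\big(N^{b+\max(a,1)}\big).\qquad∎$$

### 6.2 Proof of the upper bound in Theorem 3.3

By Theorem 3.1, it suffices to estimate the amplitude of the compressed doubled circuit, with $N=\Theta(T^2/\epsilon^2)$. Each Hamiltonian $\tilde H$ is a sum of the terms $B$ from Lemma 6.1 and their adjoints. We treat the adjoints as separate terms, with $f$ and $g$ exchanged.

Fix a rate $\theta$, and cut the tensor gates into steps of very small lengths $\eta_j$. In step $j$, select each term $B$ independently with probability $\eta_j\theta/c_B$, and replace the step by
$$I\mp i\sum_{B\text{ selected}}\frac{c_B}{\theta}\hat{\mathbf B},$$
using fresh samples and the sign and control of the original gate. The mean of this operator is $I\mp i\eta_j\tilde H$. For short enough steps, the product of these means and the free gates is within $\epsilon/10$ of the circuit, and the product of their norms is at most $2$. The expected number of queries is $\widetilde{\mathcal O}(\theta T)$, however short the steps are. Our estimate is the resulting amplitude from $|0\rangle$ to $|0\rangle$.

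Write each step as its mean plus independent centered terms $E_{j,B}$. They satisfy
$$\mathbb EE_{j,B}^\dagger E_{j,B}\preceq\frac{\eta_jc_Bf_B}{\theta}I,\qquad\mathbb EE_{j,B}E_{j,B}^\dagger\preceq\frac{\eta_jc_Bg_B}{\theta}I.$$
These bounds survive tensoring with an identity.

Expand the amplitude according to the set of pairs $(j,B)$ whose centered terms are used. Different sets give uncorrelated summands. Propagating the initial vector forwards bounds the second moment of a summand by $4\prod\eta_jc_Bf_B/\theta$. Propagating the final vector backwards bounds it by $4\prod\eta_jc_Bg_B/\theta$. Take the geometric mean and sum over nonempty sets. The variance is at most
$$4\Big(\exp\Big(\frac{2T}\theta\sum_Bc_B\sqrt{f_Bg_B}\Big)-1\Big).$$
A suitable $\theta=\widetilde{\mathcal O}(TN^{k/2}/\epsilon^2)$ makes this a small multiple of $\epsilon^2$. Chebyshev's and Markov's inequalities complete the proof, with
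$$\widetilde{\mathcal O}(T^2N^{k/2}/\epsilon^2)=\widetilde{\mathcal O}\big((T/\epsilon)^{k+2}\big)$$
queries. ∎

## 7 Lower bounds

Let $n$ be a large power of two and $D=n^{k-1}$. The inputs are the vector $u=\mathbf1/\sqrt n$, the matrix $\mathsf H_n/\sqrt n$, and normalized sign matrices of size $D\times n$. All magnitudes are known in advance, so a query reveals at most one sign.

If $\bar V$ is a uniformly random $D\times n$ sign matrix, then with high probability all singular values of $\bar V/\sqrt D$ are $1\pm\mathcal O(\sqrt{n/D})$. The tensor gate of duration $\pi\sqrt n/2$ then has off-diagonal blocks within $\mathcal O(\sqrt{n/D})$ of $-i\bar V/\sqrt D$ and $-i\bar V^\top/\sqrt D$. In the same way, $\mathsf H_D=\mathsf H_n^{\otimes(k-1)}$ can be applied exactly at cost $\mathcal O(\sqrt n)$.

### 7.1 Proof of the lower bound in Theorem 3.2

We adapt the test-function argument of [CHKO26]. At cost $T=\Theta(\sqrt n)$, prepare $\mathsf H_D\bar Vu/\sqrt D$ up to a phase and error $o(1)$. Its amplitudes are $Z_y/\sqrt D$, where each $Z_y$ is a normalized signed sum of all $n^k$ input signs. For the measured outcome $y$ and a standard Gaussian $G$,
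$$\mathbb E\cos Z_y\to\mathbb E[G^2\cos G]=0.$$

Now let a classical algorithm make $cn^k/\log n$ queries. By Azuma's inequality and a union bound, with high probability the queried part of every $Z_y$ is $\mathcal O(\sqrt c)$. The unqueried signs are independent of the transcript. For the algorithm's output $y$, therefore,
$$\mathbb E\cos Z_y\ge e^{-1/2}-\mathcal O(\sqrt c)-o(1).$$
For small $c$, the two expectations differ by more than $1/2$. So the total variation distance exceeds $1/4$ on some input. ∎

### 7.2 Hiding a matrix in two tensors

Fix $\delta\in(0,1/2)$ and put $q=n^{k/2-\delta}$ and $Q=n^{k/2+1-2\delta}$. By Lemma 3.6, we can fix $U=\mathsf H_DZ\mathsf H_D$ whose $s\times s$ submatrices have norm $\widetilde{\mathcal O}(\sqrt{s/D})$ for $s\in\{1,q,Q\}$. The diagonal matrix $Z$ is a free gate.

We encode a real $n\times n$ matrix $K$ with $\|K\|\le1/2$ as follows. Draw jointly Gaussian matrices $V,W\in\mathbb R^{D\times n}$, each with independent standard entries, such that
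$$\mathbb E\,W(y,a)V(x,b)=U(y,x)K(a,b).$$
Then draw conditionally independent signs $\bar V,\bar W$ with entrywise means $\sin V$ and $\sin W$. Each of $\bar V,\bar W$ is uniformly distributed. We let the classical algorithm query $V$ and $W$ themselves, which only helps it.

**Lemma 7.1.** *Let $k\ge4$ and let $d$ be constant. Encode $K_1,\dots,K_d$ independently.*

1. *With high probability over the encoding, a circuit of cost $\widetilde{\mathcal O}(\sqrt n)$ estimates $u^\top K_d\cdots K_1u$ to any prescribed inverse polylogarithmic accuracy, with success probability $0.99$.*
2. *For any deterministic algorithm making $Q'$ queries, the relative entropy of its transcript with respect to the case $K_1=\dots=K_d=0$ is $\widetilde{\mathcal O}\big(Q'^2\max_{i,a,b}K_i(a,b)^2/D\big)$.*

*Proof of part 1.* Standard Gaussians with correlation $\rho$ satisfy $\mathbb E\sin G\sin G'=e^{-1}\sinh\rho$. Hence entry $(a,b)$ of $\bar W^\top U\bar V/D$ has mean $K(a,b)/e+\widetilde{\mathcal O}(1/D)$. Its conditional mean is an $\mathcal O(D^{-1/2})$-Lipschitz function of $(V,W)$, and its conditional variance is at most $3/D$. By the Gaussian Poincaré inequality, its variance is $\mathcal O(1/D)$. So with high probability
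$$\|\bar W^\top U\bar V/D-K/e\|_F=\widetilde{\mathcal O}(n/\sqrt D)=\widetilde{\mathcal O}(n^{-1/2}).$$

Prepare $u$, apply $\bar V_i$, $U$ and $\bar W_i^\top$ for $i=1,\dots,d$, and unprepare $u$. After each tensor gate, record in a fresh qubit whether the set of blank registers differs from the intended one. Up to a known phase, the amplitude of returning to $|0\rangle$ is $e^{-d}u^\top K_d\cdots K_1u+\widetilde{\mathcal O}(n^{-1/2})$. Apply amplitude estimation to its Hadamard test. ∎

Part 2 and the next two lemmas are proved in Appendix A.

Put $\gamma=n^{-\delta/2}$. A *weak view* of matrices $X_1,\dots,X_d\in\mathbb R^{n\times n}$ consists of:

- the matrices $Y_i=\gamma X_i+G_i'$, where the $G_i'$ have independent standard Gaussian entries;
- at most $n^{1-\delta}$ adaptively requested rows and columns of the $X_i$.

**Lemma 7.2.** *Let $k\ge8$. Suppose $\|X_i\|\le3\sqrt n$ and all entries have modulus at most $\log n$. Encode $K_i=X_i/(6\sqrt n)$. The transcript of any deterministic $Q$-query algorithm can be generated from a weak view, up to total variation distance $o(1)$ uniformly in the $X_i$.*

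Let $\lambda=1/\log n$ and let $\sigma$ be a uniform sign. Set $u_0=\mathbf1$ and $u_d=\sigma\mathbf1$. For independent standard Gaussian vectors $u_1,\dots,u_{d-1}$ and matrices $G_1,\dots,G_d$, define
$$X_i=G_i+\lambda u_iu_{i-1}^\top/\sqrt n.\tag{6}$$

**Lemma 7.3.** *If $d=2+6\lceil6/\delta\rceil$, a weak view of (6) predicts $\sigma$ with probability at most $1/2+o(1)$.*

### 7.3 Proof of the lower bounds in Theorem 3.3

For the first bound, take $d=1$ and $K_1\in\{0,uu^\top/2\}$. By Lemma 7.1, a circuit of cost $T=\widetilde{\mathcal O}(\sqrt n)$ distinguishes the two cases. By Lemma 7.1(2) and Pinsker's inequality, a classical algorithm needs $\widetilde\Omega(n\sqrt D)=\widetilde\Omega(T^{k+1})$ queries.

For the second, use (6), which satisfies the hypotheses of Lemma 7.2 with high probability. Expand $n^{-d/2}u^\top X_d\cdots X_1u$. The term containing no $G_i$ is
$$\sigma\lambda^d\prod_{0<i<d}\|u_i\|^2/n=\sigma\lambda^d(1+o(1)).$$
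Every other term is linear in some $G_i$, with conditional variance $\mathcal O(1/n)$ with high probability. By Lemma 7.1(1), a circuit of cost $T=\widetilde{\mathcal O}(\sqrt n)$ therefore determines $\sigma$.

An estimate of its acceptance probability would also determine $\sigma$. Lemmas 7.2 and 7.3 rule this out with $Q=\widetilde\Omega(T^{k+2-4\delta})$ queries. Since $\delta$ is arbitrary, the bound follows. ∎

## A Proofs of the Gaussian estimates

### A.1 Proof of Lemma 7.1(2)

The entries of all $V_i,W_i$ have covariance $I+\Gamma$, where $\|\Gamma\|\le1/2$. Let the algorithm query distinct entries $e_1,e_2,\dots$ and receive answers $z_1,z_2,\dots$. Let $C=(\Gamma(e_t,e_s))_{t,s}$, and let $I+C=RR^\top$ be the Cholesky factorization. Each coordinate of $\xi=R^{-1}z$ is standard Gaussian given the past.

For an entry $e$, put $c^e=(\Gamma(e,e_s))_s$. Then $\|c^e\|^2\le\beta^2:=Q'\max|\Gamma|^2$. Gaussian conditioning gives
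$$z_t=\mu_t+R_{tt}\xi_t,\qquad\mu_t=\sum_{s<t}(R^{-1}c^{e_t})_s\,\xi_s,\qquad0\le1-R_{tt}^2\le\min(1/2,\,2\beta^2).$$

Suppose that for every $e$, the coefficient $\alpha_s^e$ is determined before the $s$th answer, and that $\|\alpha^e\|^2\le v$ always. The Gaussian martingale inequality and a union bound over $e$ give
$$\mathbb E\max_{e,t}\Big(\sum_{s<t}\alpha_s^e\xi_s\Big)^2\lesssim v\log n.\tag{7}$$
Taking $\alpha^e=R^{-1}c^e$ yields $\mathbb E\|\mu\|^2=\widetilde{\mathcal O}(Q'\beta^2)$. By the chain rule, the relative entropy is $\widetilde{\mathcal O}(Q'\beta^2)$. The claim follows because the entries of $U$ are $\widetilde{\mathcal O}(D^{-1/2})$. ∎

### A.2 Proof of Lemma 7.2

Keep the notation above with $Q'=Q$. Now $\beta^2=\widetilde{\mathcal O}(Q/(Dn))$, and the choice of $U$ gives $\|C\|\le\kappa=\widetilde{\mathcal O}(\sqrt{Q/D})$.

*Linearization.* Let $L$ be the strictly lower triangular part of $C$. In the *linear experiment*, $z_t$ is drawn from $\mathcal N((Lz)_t,1)$. We show that this is close to the true experiment.

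Write $R=I+E$. Then $E+E^\top=C-EE^\top$, so Lemma 3.5 gives $\|E\|\lesssim(\kappa+\|E\|^2)\log Q$. Following the factorization of $I+tC$ continuously from $t=0$ to $t=1$, we obtain $\|E\|=\widetilde{\mathcal O}(\kappa)$.

Apply (7) to $\alpha^e=(R^{-1}-\operatorname{diag}R)c^e$. This gives $\mathbb E\|\mu-L(z-\mu)\|^2=\widetilde{\mathcal O}(Q\kappa^2\beta^2)$. Since $\|L\|=\widetilde{\mathcal O}(\kappa)$, the same bound holds for $\mathbb E\|L\mu\|^2$, and hence for $\mathbb E\|\mu-Lz\|^2$. The relative entropy of the true experiment with respect to the linear one is therefore
$$\widetilde{\mathcal O}(Q\kappa^2\beta^2+Q\beta^4)=\widetilde{\mathcal O}(n^{4-k/2-6\delta})=o(1).$$
This is where we need $k\ge8$.

*Reduction to weak measurements.* Call the first $q$ queries to each column *early*. When column $a$ of $W_i$ receives a further query, request row $a$ of $X_i$. When column $b$ of $V_i$ does, request column $b$ of $X_i$. There are at most $Q/q=n^{1-\delta}$ requests.

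Every term of $(Lz)_t$ is then known, except those that pair two early queries. Their sum is $\langle\phi_t,X\rangle$, where $X$ lists all entries of the $X_i$ and $\phi_t$ is determined by the past. We claim that, with probability $1-o(1)$,
$$\textstyle\sum_t\phi_t\phi_t^\top\preceq\gamma^2I.\tag{8}$$

Consider the early queries to one column of $W_i$, made in rows $y_j$ at times $t_j$. They measure one row of $K_i$ through the matrix
$$\Phi(j,b)=\sum_sU(y_j,x_s)z_s,$$
where $s<t_j$ ranges over the early queries $(x_s,b)$ to $V_i$.

First suppose the answers are independent standard Gaussians. Fix the sequence $(y_j,t_j)$ and unit vectors $g,h$. Then $g^\top\Phi h$ is a martingale sum. For each $b$, its coefficients are $h_b$ times the image of $g$ under a triangular truncation of a submatrix of $U$ of size at most $q\times q$. By Lemma 3.5, the total conditional variance is $\widetilde{\mathcal O}(q/D)$. A union bound over the $e^{\widetilde{\mathcal O}(q)}$ sequences and pairs of net points gives
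$$\|\Phi\|^2=\widetilde{\mathcal O}(q^2/D)=\widetilde{\mathcal O}(n^{1-2\delta})$$
for all columns, except with probability $e^{-q}$. The same holds with $V_i$ and $W_i$ exchanged.

By Lemma 7.1(2), the true transcript has relative entropy $\widetilde{\mathcal O}(n^2)=o(q)$ with respect to independent answers. Hence the exceptional event has probability $o(1)$ in the true experiment, and so also in the linear one. The queries to different columns of $W_i$ measure different rows of $K_i$, and those to different columns of $V_i$ measure different columns of $K_i$. Since $K_i=X_i/(6\sqrt n)$, the left side of (8) has norm $\widetilde{\mathcal O}(n^{-2\delta})\le\gamma^2$.

*Simulation.* Suppose we hold a sample from $\mathcal N(\Lambda X,\Lambda)$. Initially $\Lambda=\gamma^2I$ and the sample is $\gamma Y$. Let $\Lambda'=\Lambda-\phi\phi^\top\succeq0$. Independent observations $z\sim\mathcal N(\langle\phi,X\rangle,1)$ and $Y'\sim\mathcal N(\Lambda'X,\Lambda')$ have the sufficient statistic $Y'+z\phi\sim\mathcal N(\Lambda X,\Lambda)$. They can therefore be generated from our sample without knowing $X$. Repeating this with $\phi=\phi_1,\phi_2,\dots$ simulates the linear experiment exactly for as long as (8) holds. ∎

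### A.3 Proof of Lemma 7.3

Call coordinate $a$ of $u_i$ *heavy* if row $a$ of $X_i$ or column $a$ of $X_{i+1}$ is requested, and in that case reveal both. Call the other coordinates *light*. Let $\rho$ list the squared norms of the heavy and light parts of $u_1,\dots,u_{d-1}$.

Adaptivity does not affect the likelihood. The posterior density of $(\sigma,u_1,\dots,u_{d-1})$ is therefore proportional to
$$\exp\Big(-\frac12\sum_{0<i<d}\|u_i\|^2+\lambda\sum_{i=1}^du_i^\top B_iu_{i-1}-\frac{\lambda^2}n\varphi(\rho)\Big).\tag{9}$$
Here $B_i$ equals $X_i/\sqrt n$ on revealed entries and $\gamma Y_i/((1+\gamma^2)\sqrt n)$ elsewhere. The function $\varphi$ is half the weighted sum of all $u_i(a)^2u_{i-1}(b)^2$, with weight $1$ on revealed entries and $\gamma^2/(1+\gamma^2)$ elsewhere. It is a quadratic polynomial in $\rho$ and does not depend on $\sigma$.

*Small couplings.* Put $\zeta=n^{-\delta/3}$ and $m=n^{1-\delta}$. With high probability, for every choice of heavy sets, $\|B_i\|=\mathcal O(1)$ and the following have norm at most $\zeta$:

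1. the light–light block of $B_i$;
2. the heavy–heavy block of $B_i$;
3. the product of the heavy–light block of $B_{i+1}$ and the light–heavy block of $B_i$.

The first has norm $\mathcal O(\gamma)$. For the others, take a union bound over sets of size $m$. It shows that all $m\times m$ submatrices of $G_i$, and all restrictions of $u_i$ to $m$ coordinates, have norm $\mathcal O(\sqrt{m\log n})$. After conditioning on $G_i$, it also shows that all $m\times m$ submatrices of $G_{i+1}G_i$ have norm $\mathcal O(\sqrt{nm\log n})$. Substitute (6), and write the light projection as the identity minus the heavy one. Items 2 and 3 are then $\mathcal O(\sqrt{m\log n/n})$.

*A Gaussian approximation.* For all but an $o(1)$ fraction of views, the posterior gives mass $1-o(1)$ to the box $\rho\in[0,3n]^{2d-2}$. It suffices to compare the integrals of (9) over this box for $\sigma=\pm1$.

Replace $\varphi$ by its linearization at a point $\rho^*$ of the box. For each $\sigma$, this gives a Gaussian with covariance $\Xi=(\Delta-\lambda B)^{-1}$ and mean $\Xi(h+\sigma h')$, where:

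- $B$ is the symmetric block tridiagonal matrix formed from $B_2,\dots,B_{d-1}$;
- $\Delta$ is a scalar in $[1,1+\mathcal O(\lambda^2)]$ on each heavy or light part;
- $h=\lambda B_1\mathbf1$ lies in layer $1$, and $h'=\lambda B_d^\top\mathbf1$ lies in layer $d-1$.

Since $\Xi=I+\mathcal O(\lambda)$ and $\|h\|,\|h'\|=\mathcal O(\lambda\sqrt n)$, every coordinate of $\mathbb E\rho$ is at most $2n$. By Brouwer's theorem, we can choose $\rho^*$ so that $\rho^*=\mathbb E\rho$ under the Gaussian with $\sigma=+1$.

Expand $\Xi$ as a Neumann series over walks on the heavy and light parts. Each step has at most four choices and norm $\mathcal O(\lambda)$. A stretch of walk that avoids patterns 1 to 3 and their transposes alternates between a single heavy part and its two light neighbors. So every stretch that advances three layers gains a factor $\zeta$, and the blocks of $\Xi$ satisfy
$$\|\Xi_{ij}\|\lesssim\zeta^{\lfloor|i-j|/3\rfloor}.$$
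By the choice of $d$, this is $\mathcal O(n^{-2})$ whenever $|i-j|\ge(d-2)/2$. Hence the two Gaussian normalizing constants have ratio $\exp(2h^\top\Xi h')=1+o(1)$. Every layer is this far from one of the two ends, so the two values of $\mathbb E\rho$ also differ by $o(1)$.

It remains to restore the factor lost in linearizing. Its logarithm is $\mathcal O(\lambda^2\|\rho-\rho^*\|^2/n)$ in absolute value. Under either Gaussian, the square root of each coordinate of $\rho$ has sub-Gaussian fluctuations of constant size. So the box has probability $1-o(1)$, and on the box $\|\rho-\rho^*\|/\sqrt n$ has sub-Gaussian tails with a constant parameter. Since $\lambda\to0$, the lost factor has expectation $1+o(1)$ on the box for both signs. The posterior odds of $\sigma$ are therefore $1+o(1)$. ∎
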